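# Limits of Policy Improvement with Policy-Conditioned Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

How much improvement over the data-collecting policy can a policy-conditioned uncertainty set guarantee? These sets contain all history-dependent dynamics that reproduce given statistics of a reference policy. We answer the question for ergodic finite decision processes under the most favorable conditions: the distribution of every window of $k$ consecutive transitions is known exactly. The answer depends on a mean-payoff game played on the support of the dynamics. If the reference policy earns more than the value of this game, the guaranteed improvement in total reward is $\Theta(k)$, however long the horizon $T$. If it earns less, the improvement is $\Theta(T)$. At equality, it is either $\Theta(\sqrt{kT})$ or between $k$ and $k+\log T$ in order, and both of these extremes occur. For the original time-summed features and a class of problems that includes the standard gridworld, the guaranteed improvement is exactly zero at all large horizons.

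## 1 Introduction

Tirinzoni, Chen, Petrik, and Ziebart [1] introduced policy-conditioned uncertainty sets as a less conservative alternative to rectangular ones. Nature may choose any dynamics under which a reference policy has the observed feature expectations, and the agent maximizes its worst-case return. To make the set convex, the dynamics are allowed to depend on the entire history.

The purpose is to do better than a suboptimal reference policy, so it is natural to ask how much better the resulting guarantee can be. With unlimited data, a rectangular set shrinks to the true Markov model and certifies an improvement proportional to the horizon. One might expect the same of a policy-conditioned set with sufficiently rich features. We show that this expectation fails on a broad class of problems. Nature can record what the agent has gained and take it back later, without changing any of the constrained statistics.

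We obtain three results: (1) *Growth rates:* we determine the order of the certifiable improvement, jointly in the horizon and the window length of the features, up to an additive $\log T$ in one boundary case; (2) *Exact collapse:* if actions affect only the probabilities of transitions, then at long horizons some dynamics matching all expected transition counts give every policy the same return; and (3) *Cost of determinism:* deterministic policies can have a guarantee that is linearly worse than that of the reference policy.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results and describes the main construction, Section 4 gives examples, and Section 5 concludes. Appendix A contains the proofs.

## 2 Background and Related Work

### 2.1 Robust control with marginal constraints

Fix finite state and action sets $\mathcal S$ and $\mathcal A$, a reward $R(s,a,s')$, a known initial distribution $p_1$, and a true Markov kernel $P(s'|s,a)$. A trajectory has $T$ transitions. As in [1], policies $\pi$ and dynamics $\tau$ are causally conditioned distributions: each may use the whole past and private randomness. Both classes are closed under mixtures, and the return

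$$\rho(\pi,\tau)=\mathbb E_{\pi,\tau}\Big[\sum_{t=1}^T R(S_t,A_t,S_{t+1})\Big]$$

is bilinear. Given a reference policy $\tilde\pi$ and features $\phi$, the uncertainty set of [1] constrains $\mathbb E_{\tilde\pi,\tau}\sum_t\phi(S_t,A_t,S_{t+1})$ to equal, or be close to, its observed value. We study the resulting max-min problem without the optional entropy penalty.

Rectangular sets are well understood [2, 3]. For non-rectangular sets at long horizons, Wang and Si [4] show, under weak communication, that the robust average reward is the infimum of the optimal gains in the set. Their adversary commits to a stationary kernel, which the agent can learn.

Closest to our question, Kausik et al. [5] construct a process with hidden memory on which fitted Q-evaluation has error $\Omega(T)$ despite infinite data. That result concerns one constructed instance, one target policy, and one-step statistics. Ours apply to each given instance, to all policies at once, and to windows of any length. Hu and Wager [6] evaluate policies under mixing assumptions on the hidden state, and Wang [7] studies how many complete episodes are needed to certify an improvement. We place no mixing assumption on nature, and our obstruction persists with infinite data.

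### 2.2 Average rewards and the support game

We assume throughout that:

- **(A1)** $\tilde\pi$ is stationary and Markovian, with $\tilde\pi(a|s)>0$ for all $s,a$.
- **(A2)** The state chain of $(\tilde\pi,P)$ is irreducible and aperiodic.
- **(A3)** Its average reward $g$ is smaller than the optimal average reward $g^*$ under $P$.

Write $p_t$ for the law of $S_t$ in this chain and $\mu$ for its stationary law. Positive constants $c,C$ may change between occurrences. They, and all implicit constants, depend only on the instance $(P,R,\tilde\pi,p_1)$.

Let $\mathcal E=\{(s,a,s'):P(s'|s,a)>0\}$. A solution $h$ of the Poisson equation of the reference chain [8] gives the decomposition

$$R(s,a,s')-g+h(s')-h(s)=D(s,a)+N(s,a,s'),\tag{1}$$

where $\sum_a\tilde\pi(a|s)D(s,a)=0$ and $\sum_{s'}P(s'|s,a)N(s,a,s')=0$. Here $D$ is the advantage of the action and $N$ is the contribution of chance. By (A3), $D\not\equiv0$. We call the instance *noiseless* if $N$ vanishes on $\mathcal E$, and *noisy* otherwise.

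In the *support game*, the agent chooses $a$, nature chooses any $s'$ with $(s,a,s')\in\mathcal E$, and the payoff is the long-run average reward. A finite mean-payoff game has a value from each state, and each player has a deterministic stationary strategy that is optimal from all states [9, 10]. Let $f(s)$ and $e(s,a)$ be such strategies for the agent and nature. Let $\gamma$ be the largest value over starting states, attained at $s^*$.

Every cycle reachable from $s^*$ under $f$ has mean reward at least $\gamma$. Thus $f$ earns at least $\gamma n-C$ on every $n$-step path in $\mathcal E$ from $s^*$. Similarly, every cycle consistent with $e$ has mean at most $\gamma$. The maximum $u(s)$ of $\sum(R-\gamma)$ over finite, possibly empty, $e$-paths from $s$ is therefore finite. The shifted reward

$$r(s,a,s')=R(s,a,s')-g+u(s')-u(s)\quad\text{satisfies}\quad r(s,a,e(s,a))\le\gamma-g.\tag{2}$$

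We rescale $R$ so that $|r|\le1$, and write $r_t,D_t,N_t$ for the values at the $t$-th transition. For dynamics using only transitions in $\mathcal E$, telescoping gives

$$\rho(\pi,\tau)-\rho(\tilde\pi,P)=\mathbb E_{\pi,\tau}\sum_{t}r_t+O(1)=\mathbb E_{\pi,\tau}\sum_t(D_t+N_t)+O(1).\tag{3}$$

In a noiseless instance the agent can always choose an action with $D\ge0$, so $\gamma\ge g$. Hence $\gamma<g$ implies that the instance is noisy.

## 3 Certified Improvement over the Reference Policy

### 3.1 Defining Uncertainty Sets with Windows

For $1\le k\le T$ and $1\le t\le T-k+1$, let $L_t^\tau$ be the law under $(\tilde\pi,\tau)$ of the window $(S_t,A_t,\dots,A_{t+k-1},S_{t+k})$.

**Definition 1.** *The window uncertainty set and its certified improvement are*

$$\Xi_{T,k}=\{\tau: L_t^\tau=L_t^P\text{ for all }t\},\qquad G_{T,k}=\max_\pi\min_{\tau\in\Xi_{T,k}}\rho(\pi,\tau)-\rho(\tilde\pi,P).$$

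Consider any policy-conditioned set whose features involve at most $k$ consecutive transitions. If it contains $P$, then it contains $\Xi_{T,k}$. This holds for any number of features, with or without slack, and even if the features depend on time. **An upper bound on $G_{T,k}$ therefore applies to every such set.** The sets of [1] are covered by $k=1$.

### 3.2 Growth Rates

**Theorem 1.** *There are $c,C,k_0>0$, depending only on the instance, such that for all $k_0\le k\le T$:*

1. *If $\gamma<g$, then $ck\le G_{T,k}\le Ck$.*
2. *If $\gamma=g$ and the instance is noisy, then $ck\le G_{T,k}\le C(k+\log T)$.*
3. *If $\gamma=g$ and the instance is noiseless, then $c\sqrt{kT}\le G_{T,k}\le C\sqrt{kT}$.*
4. *If $\gamma>g$, then $cT\le G_{T,k}\le CT$. More precisely,*
$$(\gamma-g-Ce^{-ck})T-C\le G_{T,k}\le(\gamma-g)T+C\sqrt{kT}.$$

*The upper bounds hold for all $1\le k\le T$. Each is enforced against all policies by a single $\tau\in\Xi_{T,k}$.*

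Dividing by $T$ gives the following limit.

**Corollary 1.** *If $k\to\infty$ and $k/T\to0$, the robust value per step converges to $\max\{g,\gamma\}$.*

In the long run, then, the agent can guarantee only the better of copying the reference policy and playing safely against every possible transition. The optimal gain $g^*$ does not appear. When $\gamma\le g$, certifying any fixed fraction of the available improvement $(g^*-g)T$ requires windows of length $\Omega(T)$.

The lower bound in case 3 uses small perturbations that nature cannot detect. This is the mechanism of the square-root laws for covert communication [11] and covert control [12]. Case 1 shows that the analogy has limits, since there the agent cannot even secure $\sqrt T$ for fixed $k$.

### 3.3 Constructing the Worst-Case Dynamics

A *flow* is a probability vector $m$ on $\mathcal E$ that, with $m(s)=\sum_{a,s'}m(s,a,s')$, satisfies

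$$\sum_{s'}m(s,a,s')=\tilde\pi(a|s)m(s),\qquad\sum_{s',a}m(s',a,s)=m(s).\tag{4}$$

The true flow $m^*(s,a,s')=\mu(s)\tilde\pi(a|s)P(s'|s,a)$ is strictly positive. Any strictly positive flow $m$ is the stationary flow of the kernel $Q_m(s'|s,a)=m(s,a,s')/(\tilde\pi(a|s)m(s))$. This kernel has the same support as $P$, so it also satisfies (A2).

We first give nature a hidden record of the agent's gains.

**Definition 2.** *An account consists of a countable set $\mathcal Z$, a balance $x:\mathcal Z\to\mathbb Z$, a kernel $K(s',z'|s,z,a)$ using only transitions in $\mathcal E$, and a distribution $\nu$ on $\mathcal S\times\mathcal Z$, such that:*

- *$\nu$ is invariant under $(\tilde\pi,K)$;*
- *$|x(z')-x(z)|\le1$, and $\mathbb E[x(z')-x(z)-r(s,a,s')\mid s,z,a]=0$ for all $s,z,a$;*
- *$\mathbb E_\nu e^{\delta|x|}<\infty$ for some $\delta>0$.*

*Its flow is the stationary law of $(s,a,s')$. The account is capped if $\sup x<\infty$.*

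A cap bounds the expected gain of every policy. The next lemma shows that a cap is compatible with exactly correct one-step statistics.

**Lemma 1.** *Every noisy instance has an account with flow $m^*$. If $\gamma<g$, it has a capped account with flow $m^*$.*

The proof alternates a target kernel with phases that restore the balance, an idea used for energy MDPs by Brázdil, Kučera, and Novotný [13]. A convexity argument then makes the frequencies exact.

To conceal the account from longer windows, nature rotates among $k|\mathcal S|+1$ copies of it, which we call tokens. Write $\nu_s=\nu(\cdot|s)$.

> **Algorithm 1** Rotating accounts
>
> **Initialize** at the current state $s$. Draw an active token $z\sim\nu_s$. For each state $v$, fill a queue with $k$ tokens drawn from $\nu_v$. All draws are independent.
>
> **At each step,** given the agent's action $a$:
> 1. Draw $(s',z')\sim K(\cdot|s,z,a)$ and move to $s'$.
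> 2. Append $z'$ to the queue of $s'$.
> 3. Remove the front token of that queue and make it active.

**Lemma 2.** *Run Algorithm 1 under $\tilde\pi$, using an account with flow $m^*$.*

*(a) From any starting state, the first $k$ transitions have the same law as under $P$.*

*(b) If the starting state has law $\mu$, the process of states and tokens is stationary.*

Together, these properties make every window exact, while the total balance of capped accounts is at most $O(k)$.

Interleaving copies of a strategy is familiar from repeated games [14] and delayed prediction [15]. Here the copies must also fit together into one state trajectory, which is the role of the queues. A related phenomenon is the bounded random walk with pairwise independent steps of Benjamini, Kozma, and Romik [16].

### 3.4 Exact Collapse and Deterministic Policies

The $\Omega(k)$ improvement in Theorem 1 is earned in the last window. With the time-summed one-step features of [1], even an end effect of this kind can disappear. Let $\kappa(\tau)$ be the vector of expected transition counts under $(\tilde\pi,\tau)$. It determines the expectations of all such features.

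**Theorem 2.** *Suppose that neither $R(s,a,s')$ nor the support of $P(\cdot|s,a)$ depends on $a$. For every sufficiently large $T$, there are dynamics $\tau$ with $\kappa(\tau)=\kappa(P)$ and*

$$\rho(\pi,\tau)=\rho(\tilde\pi,P)\quad\text{for every policy }\pi.$$

*Consequently, no uncertainty set of [1] that contains $P$ certifies any improvement. With an indicator feature for each transition and exact expectations, $\tilde\pi$ itself is max-min optimal.*

Deterministic policies can do much worse, because nature quickly distinguishes them from $\tilde\pi$.

**Theorem 3.** *For all $1\le k\le T$, every deterministic history-dependent policy satisfies $\min_{\tau\in\Xi_{T,k}}\rho(\pi,\tau)\le\gamma T+Ck$.*

Theorems 1 and 2 of [1], taken together, assert that a deterministic policy solves the robust problem. This cannot hold in general. When $\gamma<g$ and the features determine the reference return, every deterministic policy falls short of $\tilde\pi$ by at least $(g-\gamma)T-O(1)$. An entropy penalty of weight $1/\lambda$ changes the objective by at most $(T+1)\log|\mathcal S|/\lambda$, so a linear gap remains for $\lambda>\log|\mathcal S|/(g-\gamma)$.

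## 4 Examples

### 4.1 Gridworld

In the gridworld of [1], a failed action moves the agent in a random direction, the reward depends on the next state, and the reference policy is uniform. Nature can keep the agent in the corner farthest from the goal, so $\gamma<g$. Theorem 1(1) and Theorem 2 both apply.

These statements concern a fixed grid and a growing horizon. They limit the worst-case guarantee and are compatible with the good performance under the true dynamics reported in [1].

### 4.2 A Two-State Family

Let $\mathcal S=\{0,1\}$ and $\mathcal A=\{+,-\}$, with $p_1$, $P$, and $\tilde\pi$ all uniform. For $\theta\in\mathbb R$ and $b\in\{0,1\}$, set

$$R(0,a,s')=\theta,\qquad R(1,+,s')=1,\qquad R(1,-,s')=-1+b(1-2s').$$

Then $g=\theta/2$, $\gamma=\min\{\theta,1\}$, and $h(0)-h(1)=\theta$. The instance is noiseless exactly when $\theta=b=0$.

**Proposition 1.** *For $k_0\le k\le T$, this family has the following rates.*

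| Parameters | Case of Theorem 1 | $G_{T,k}$ |
|---|---|---|
| $\theta<0$ or $\theta>2$ | 1 | $\Theta(k)$ |
| $\theta=2$ | 2 | $\Theta(k)$ |
| $\theta=0,\ b=1$ | 2 | $\Theta(k+\log T)$ |
| $\theta=0,\ b=0$ | 3 | $\Theta(\sqrt{kT})$ |
| $0<\theta<2$ | 4 | $\Theta(T)$ |

Thus neither bound in Theorem 1(2) can be improved in general.

## 5 Conclusion & Future Work

History dependence makes policy-conditioned uncertainty sets convex, but it also limits what they can certify. Unless the support game already beats the reference policy, features of bounded window length cannot certify a better average reward, regardless of the amount of data.

We have not characterized which instances in Theorem 1(2) have the logarithmic term, nor optimized the dependence of the constants on the instance. It would also be useful to know what can be certified from several reference policies, an extension proposed in [1].

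## A Proofs

Call dynamics *admissible* if they start from $p_1$ and use only transitions in $\mathcal E$. By (A1), every member of $\Xi_{T,k}$ is admissible.

By (A2), we can fix $n_0$ and $c_0\in(0,1)$ such that all $n_0$-step transition probabilities of the reference chain are at least $c_0$. Since $p_t\to\mu>0$, the positive values of $p_t(s)$ are bounded away from zero. Hence there is $\eta=e^{-Ck}$ such that, under $(\tilde\pi,P)$, each segment of at most $k$ transitions at a given time has probability either zero or at least $\eta$.

### A.1 Restoring the Window Constraints

**Lemma 3.** *For $t\le T$, let $E_t$ be a set of histories $(s_{1:t},a_{1:t})$ with $\Pr_{\tilde\pi,\tau}(E_t)\le\eta/2$ for every admissible $\tau$. Then some $\tau\in\Xi_{T,k}$ moves to $e(s_t,a_t)$ after every history in $E_t$.*

*Proof.* Let $U_t$ consist of the last $\min\{t,k\}$ state-action pairs up to time $t$. We define $\tau$ inductively so that, under $\tilde\pi$, $U_t$ has the same law as under $P$. This holds at $t=1$.

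Fix a value $y$ of $U_t$ that ends in $(s,a)$ and has probability $q>0$. The probability $q'=\Pr(E_t,U_t=y)$ depends only on the part of $\tau$ already defined, and

$$q'\le\eta/2<qP(e(s,a)|s,a).$$

On $E_t$, move as prescribed. On the other histories with $U_t=y$, draw $s'$ with probability

$$\frac{qP(s'|s,a)-q'\,\mathbb 1[s'=e(s,a)]}{q-q'}.$$

This is a distribution using only transitions in $\mathcal E$. Averaging the two rules gives $P(\cdot|s,a)$ conditional on $U_t=y$. Thus $(U_t,S_{t+1})$ has the correct law, and so does $U_{t+1}$. The variables $(U_t,S_{t+1})$ with $t\ge k$ are exactly the windows. ∎

**Lemma 4.** *If $L_t^{\tau_1}\le(1+1/T)L_t^P$ pointwise for all $t$, then some $\tau\in\Xi_{T,k}$ satisfies $\rho(\pi,\tau)\le\rho(\pi,\tau_1)+C$ for all $\pi$.*

*Proof.* Each $M_t=(T+1)L_t^P-TL_t^{\tau_1}$ is a probability distribution. The family $(M_t)$ inherits three affine properties of window laws:

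- The initial state has law $p_1$.
- Consecutive windows agree on their overlap.
- Each action has conditional law $\tilde\pi(\cdot|s)$ given the preceding part of its window.

Define $\tau_2$ by drawing $S_{t+1}$ from its conditional law given $U_t$ under $M_{\max\{1,t-k+1\}}$. By induction, these three properties give $L_t^{\tau_2}=M_t$. The mixture $\tau=(T\tau_1+\tau_2)/(T+1)$ therefore lies in $\Xi_{T,k}$. All returns are $O(T)$, so the mixing changes them by $O(1)$. ∎

### A.2 Proof of Lemma 1

*Restoring kernels.* For small fixed $\epsilon>0$, the kernels $Q^\pm=P\,(1\pm\epsilon N)$ have the same support as $P$. Under $(\tilde\pi,Q^\pm)$, the conditional mean of $D+N$ at $s$ is

$$\pm\epsilon\sum_{a,s'}\tilde\pi(a|s)P(s'|s,a)N(s,a,s')^2.$$

The instance is noisy, and $r$ differs from $D+N$ by a telescoping term. So the stationary mean of $r$ is positive under $Q^+$ and negative under $Q^-$. The Poisson equation then gives functions $v^\pm$ such that, under $(\tilde\pi,Q^\pm)$,

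$$\pm\,\mathbb E[r(s,a,s')+v^\pm(s')-v^\pm(s)\mid s]\ge c\quad\text{for all }s.\tag{5}$$

If $\gamma<g$, replace $Q^-$ by the deterministic kernel $e$. By (2), it satisfies (5) with $v^-=0$, and all its transitions have $r\le0$.

*Approximating a flow.* Let $\mathcal F$ be the polytope of flows with $m\cdot r=0$. It contains $m^*$. Fix a strictly positive $m\in\mathcal F$ and an integer $n\ge1$. Constants in this step may also depend on $m$.

After each transition, change the balance by $\operatorname{sgn}(r)$ with probability $|r|$, and otherwise leave it unchanged. Starting from balance zero, repeat the following cycle.

1. Use $Q_m$ for $n$ steps.
2. Use $Q^-$ while the balance is positive, or $Q^+$ while it is negative, until it equals zero.

The hidden state $z$ is the balance together with a clock for the first phase. We take $\mathcal Z$ to be the set of reachable values.

Since $m\cdot r=0$, the Poisson equation writes the balance in the first phase as a martingale with bounded increments plus a bounded term. Its final value $x_n$ therefore satisfies $\mathbb E|x_n|=O(\sqrt n)$, as well as $|x_n|\le n$.

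The balance cannot jump over zero. By (5) and Azuma's inequality, conditional on the first phase, the second phase lasts more than $t$ steps with probability at most $e^{-ct}$ whenever $t\ge C(1+|x_n|)$. Hence, from any starting state, the cycle length $\ell$ has an exponential tail and $\mathbb E\ell=n+O(\sqrt n)$.

The states at which cycles begin form a finite Markov chain. Start a cycle from one of its stationary laws, and let $\nu$ be the expected occupation measure of $(s,z)$ during the cycle, divided by $\mathbb E\ell$. The beginning and end of the cycle have the same law, so $\nu$ is invariant. Since $|x|\le\ell$ throughout the cycle, $\mathbb E_\nu e^{\delta|x|}\le\mathbb E[\ell e^{\delta\ell}]<\infty$ for small $\delta$. We have thus constructed an account.

The expected transition counts are $nm+O(1)$ in the first phase and $O(\sqrt n)$ in the second. The flow of this account therefore tends to $m$ as $n\to\infty$. If $\gamma<g$, the balance never increases under $Q^-$, so the account is capped by $n$.

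*Matching the flow exactly.* Let $\mathcal M$ be the set of flows of accounts, restricted to capped accounts if $\gamma<g$. It is convex: take the disjoint union of two hidden state sets and mix the invariant laws. A stationary integrable balance has mean increment zero, so $\mathcal M\subseteq\mathcal F$.

Strictly positive flows are dense in $\mathcal F$, as one sees by mixing with $m^*$. The previous step thus shows that the closure of $\mathcal M$ is $\mathcal F$. A convex set in finite dimensions has the same relative interior as its closure [17, Theorem 6.3]. Since $m^*$ is strictly positive, it lies in the relative interior of $\mathcal F$. Hence $m^*\in\mathcal M$. ∎

### A.3 Proof of Lemma 2

Because the flow is $m^*$, the state marginal of $\nu$ is $\mu$, and

$$\sum_{z,z'}\nu_s(z)K(s',z'|s,z,a)=P(s'|s,a).\tag{6}$$

(a) Fix a state-action path with $k$ transitions. A used token is placed behind $k$ others, so no token is used twice along this path. The path determines which initial token is used at each step. These tokens are independent, and one used at state $s$ has law $\nu_s$. Summing over their values with (6) gives the path probability $\prod_t\tilde\pi(a_t|s_t)P(s_{t+1}|s_t,a_t)$.

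(b) Initially, $(s,z)$ has law $\nu$ and is independent of the queues. By invariance, the same holds for $(s',z')$ after step 1. Conditional on $s'$, the token $z'$ and the $k$ tokens in the queue of $s'$ are then independent with common law $\nu_{s'}$, and independent of the other queues. Steps 2 and 3 only permute these $k+1$ tokens, so the joint law is preserved. ∎

### A.4 Proof of Theorem 1

**Starting the accounts.** Suppose the instance is noisy, and fix an account from Lemma 1. It depends on neither $k$ nor $T$. Since $p_1$ need not equal $\mu$, we start Algorithm 1 at a strong stationary time, in the sense of [18], which no policy can delay for long.

Nature begins with $P$. At each time $t_j=1+jn_0$, $j\ge1$, if it has not yet switched, it switches with probability

$$c_0\,\mu(S_{t_j})/\beta_j(S_{t_j}).$$

Here $\beta_j$ is defined recursively as the law of $S_{t_j}$ under $(\tilde\pi,P)$, given no earlier switch. Since $c_0\le\beta_j\le1$, the switching probability lies in $[c_0\min\mu,1]$. The switching time $\sigma$ therefore has $\mathbb E\sigma\le C$ under every policy, extended arbitrarily beyond $T$. Under $\tilde\pi$, the state $S_\sigma$ has law $\mu$ conditional on $\sigma$.

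At time $\sigma$, nature initializes and runs Algorithm 1. Call the resulting dynamics $\tau_0$. To see that $\tau_0\in\Xi_{T,k}$, compare it under $\tilde\pi$ with the process that draws $\sigma$ in the same way but continues with $P$. Consider a window starting at $t$, conditional on $\sigma=j$.

- If $j\le t$, the window has the stationary law of $(\tilde\pi,P)$ in both processes, by Lemma 2(a) and (b).
- If $j>t$, Lemma 2(a) shows that the processes agree in law through time $j+k$, which covers the window.

For $t\ge\sigma$, let $X_t$ be the sum of the balances of all tokens. Under every policy, $|X_{t+1}-X_t|\le1$, the terms $X_{t+1}-X_t-r_t$ are martingale differences, and $\mathbb E|X_\sigma|\le Ck$.

**Upper bound for $\gamma<g$.** The account is capped, so $X_t\le Ck$. For every policy,

$$\mathbb E_{\pi,\tau_0}\sum_{t\le T}r_t\le\mathbb E\sigma+\mathbb E\big[(X_{T+1}-X_\sigma)\mathbb 1[\sigma\le T]\big]\le Ck.$$

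Equation (3) gives the upper bound in case 1.

**Upper bound for noisy instances with $\gamma\ge g$.** Under $\tilde\pi$, Lemma 2(b) shows that the tokens at time $t\ge\sigma$ are independent given $\sigma$ and $S_t$. Each has one of the laws $\nu_s$. The exponential moment bound gives

$$\Pr_{\tilde\pi,\tau_0}(\sigma\le t,\ X_t>B)\le e^{Ck-\delta B}.$$

Let $\zeta$ be the first time $t\ge\sigma$ with $X_t>B$. By a union bound, we can choose $B=O(k+\log T)$ so that $\Pr_{\tilde\pi,\tau_0}(\zeta\le T)\le\eta/T$.

Let $\tau_1$ follow $\tau_0$ before $\zeta$ and follow $e$ from then on. It is admissible, and each of its window probabilities differs from that of $\tau_0$ by at most $\eta/T$. Hence $L_t^{\tau_1}\le(1+1/T)L_t^P$.

Under any policy, the expected sum of $r_t$ before $\sigma$ is at most $C$. Between $\sigma$ and $\min\{\zeta,T+1\}$ it is at most $B+1+\mathbb E|X_\sigma|$, by optional stopping. Afterwards it is at most $(\gamma-g)T$, by (2). Lemma 4 and (3) now give

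$$G_{T,k}\le(\gamma-g)T+C(k+\log T).\tag{7}$$

**Upper bound for noiseless instances.** Under $\tilde\pi$ and any dynamics, $\sum_{i\le t}D_i$ is a martingale with bounded increments. Let $E_t$ be the event that it has exceeded $B$ by time $t$. Azuma's maximal inequality gives $\Pr(E_t)\le e^{-cB^2/T}$, which is at most $\eta/2$ for some $B=O(\sqrt{kT})$.

Take the dynamics given by Lemma 3. On every trajectory, the transitions before the first crossing contribute at most $B+C$ to $\sum(R-g)$, by (1). All remaining transitions follow $e$. Since $\gamma\ge g$, we obtain

$$G_{T,k}\le(\gamma-g)T+C\sqrt{kT}.\tag{8}$$

As $k+\log T\le2\sqrt{kT}$, inequalities (7) and (8) prove the upper bounds in cases 2–4.

**Lower bound in cases 1 and 2.** Let $\pi$ follow $\tilde\pi$ for $T-k$ steps and then follow a stationary average-optimal policy for $P$. Under any $\tau\in\Xi_{T,k}$, the law of its last window is $L^\tau_{T-k+1}$ times a product of action-probability ratios that depends only on that window. This law is therefore the same as under $P$. The expected rewards of the first $T-k$ steps are also the same as under $P$.

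The optimal gain is $g^*$ from every state, by (A2). Thus $G_{T,k}\ge(g^*-g)k-C\ge ck$ for $k\ge k_0$.

**Lower bound in case 3.** Let $v(s)=\sum_a\tilde\pi(a|s)D(s,a)^2$, which is not identically zero. Every $n_0$ steps, the reference chain is at a maximizer of $v$ with conditional probability at least $c_0$. A Chernoff bound gives $c_1>0$ such that, for $k\ge k_0$ and every block $I$ of $k$ consecutive times,

$$\Pr_{\tilde\pi,P}(F_I)\le e^{-c_1k},\qquad F_I=\Big\{\sum_{t\in I}v(S_t)<c_1k\Big\}.$$

The event $F_I$ depends on one window, so the same bound holds under every $\tau\in\Xi_{T,k}$.

Choose $c_2>0$ with $c_2\|D\|_\infty\le1$ and $c_2^2\|v\|_\infty\le c_1/4$. Set $\epsilon=c_2\sqrt{k/T}$ and

$$\pi(a|s)=\tilde\pi(a|s)(1+\epsilon D(s,a)).$$

The trajectory laws of $(\pi,\tau)$ and $(\tilde\pi,\tau)$ differ only in their action probabilities. By the chain rule and $\mathrm{KL}\le\chi^2$, the relative entropy of the first with respect to the second is at most $T\epsilon^2\|v\|_\infty\le c_1k/4$. Data processing for the event $F_I$ yields

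$$\Pr_{\pi,\tau}(F_I)\le\frac{c_1k/4+\log2}{c_1k}\le\frac12$$

for $k\ge k_0$. Summing over $\lfloor T/k\rfloor$ disjoint blocks,

$$\mathbb E_{\pi,\tau}\sum_tD_t=\epsilon\,\mathbb E_{\pi,\tau}\sum_tv(S_t)\ge\frac{\epsilon c_1T}{4}=\frac{c_1c_2}{4}\sqrt{kT}.$$

Since $N=0$ on $\mathcal E$, equation (3) proves the claim after enlarging $k_0$.

**Lower bound in case 4.** Follow $\tilde\pi$, but switch permanently to $f$ if $s^*$ is visited by time $k$. Let $\zeta$ now denote the time of the first visit. The first window has its true law, so $\Pr(\zeta>j)\le Ce^{-cj}$ for $j\le k$, under every $\tau\in\Xi_{T,k}$.

If $\zeta\le k$, the total reward is at least $\gamma T-C\zeta$. Otherwise it is at least $\gamma T-CT$. The expected return is therefore at least $\gamma T-C-CTe^{-ck}$. This gives the refined lower bound, which is at least $cT$ for $k\ge k_0$. ∎

### A.5 Proof of Theorem 2

Call admissible dynamics *neutral* if all policies have the same return and $S_{T+1}$ has law $p_{T+1}$ under $\tilde\pi$. Mixtures of neutral dynamics are neutral. We first show that, for every strictly positive flow $m$, there are neutral dynamics with $\kappa(\tau)/T\to m$ as $T\to\infty$. Constants in this step may depend on $m$.

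Nature can follow any path in the support graph regardless of the actions, and the reward of that path does not depend on them. Let $g^-$ and $g^+$ be the smallest and largest cycle means. They differ, since otherwise every policy would have the same average reward, contrary to (A3). A strictly positive circulation decomposes into cycles with positive weight on any chosen simple cycle. Hence $g_m=m\cdot R$ lies strictly between $g^-$ and $g^+$.

For $\ell\ge2n_0$, any two states are joined by paths of length exactly $\ell$ with rewards $g^-\ell+O(1)$ and $g^+\ell+O(1)$. To construct them, take $n_0$ steps to an extremal cycle, follow it, and use the last $n_0$ steps to reach the target.

Put $\epsilon=\frac12\min\{g^+-g_m,\ g_m-g^-\}$ and $n=\lceil T^{2/3}\rceil$. Let $Y_t$ be the reward of the first $t$ transitions minus $g_mt$. Nature proceeds as follows.

1. Use $Q_m$ until the first $t$ at which $|Y_t|>\epsilon n$ or $t=T-n$.
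2. Draw a target state independently from $p_{T+1}$.
3. Randomize between the two paths of length $\ell=T-t$ to that target so that their expected reward is exactly $g_m\ell-Y_t$.

Step 3 is possible for large $T$, because $\ell\ge n$ and $|Y_t|\le\epsilon n+O(1)$. Every policy then has return exactly $g_mT$, so these dynamics are neutral.

Under $(\tilde\pi,Q_m)$, the process $Y_t$ is a martingale with bounded increments plus a bounded term. Since $n/\sqrt T\to\infty$, step 1 lasts $T-n$ steps with probability tending to one. Hence $\kappa(\tau)/T\to m$.

Now let $\mathcal L$ be the linear space of vectors on $\mathcal E$ that sum to zero and satisfy (4). For neutral $\tau$, we have $\kappa(\tau)-\kappa(P)\in\mathcal L$. Indeed, both count vectors have total mass $T$, action proportions $\tilde\pi$, and outflow minus inflow equal to $p_1-p_{T+1}$.

Choose vertices $d_0,\dots,d_J$ of a simplex in $\mathcal L$ with zero in its interior, small enough that every $m^*+d_j$ is strictly positive. Let $\tau_j$ be the neutral dynamics constructed for $m^*+d_j$. The vectors $(\kappa(\tau_j)-\kappa(P))/T$ lie in $\mathcal L$ and converge to $d_j$. For large $T$, their convex hull therefore contains zero.

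The corresponding mixture $\tau$ is neutral and has $\kappa(\tau)=\kappa(P)$. Its common return is $\kappa(\tau)\cdot R=\rho(\tilde\pi,P)$. Finally, $\tilde\pi$ earns this return under all dynamics matching the counts, so it is max-min optimal over that set. ∎

### A.6 Proof of Theorem 3

By (A1) and (A3), $\beta=\max_{s,a}\tilde\pi(a|s)<1$. Choose $n=O(k)$ with $\beta^n\le\eta/2$. Let $E_t$ be empty for $t<n$. For $t\ge n$, let it contain the histories whose first $n$ actions are those prescribed by $\pi$.

Under $\tilde\pi$ and any dynamics, $E_t$ has probability at most $\beta^n$. Lemma 3 gives $\tau\in\Xi_{T,k}$ that follows $e$ from time $n$ onward whenever $\pi$ is played. By (2), $\rho(\pi,\tau)\le\gamma T+Cn$. ∎

### A.7 Proof of Proposition 1

Only the two rows in case 2 require more than Theorem 1.

*The case $\theta=2$.* Take $e\equiv1$, $u(0)=1$, and $u(1)=0$. Along $e$, the shifted reward is zero except for $r(1,-,1)=-2-b$. Thus $e$ has $r\le0$ on every transition. Its chain under $\tilde\pi$ has a single recurrent class with negative mean, so it satisfies (5). In a noisy instance, these are the only consequences of $\gamma<g$ used to obtain a capped account. The proof of case 1 therefore gives $G_{T,k}\le Ck$.

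*The case $\theta=0$, $b=1$.* We have $G_{T,k}\ge\max\{ck,G_{T,1}\}$, so it suffices to prove $G_{T,1}\ge c\log T$ for large $T$. Fix $\tau\in\Xi_{T,1}$ and put $J=\lfloor\frac12\log_2T\rfloor$.

Under $\tilde\pi$, the number $V$ of visits to state 1 at times $1,\dots,T$ has mean $T/2$. Generate the actions at these visits from an infinite sequence of independent fair signs. The event $\{V\ge i\}$ is independent of the signs from index $i$ onward. So the expected number of indices $i\le V$ at which the signs $i,\dots,i+J-1$ are all plus is $2^{-J}T/2$. At most $J$ of these indices have $i+J-1>V$.

Let $F_t$ be the event that $S_t=1$, that there are at least $J$ visits to state 1 in $[t,T]$, and that the first $J$ of them use action $+$. We have shown that

$$\sum_t\Pr_{\tilde\pi,\tau}(F_t)\ge2^{-J}T/2-J.$$

Let $\pi_t$ agree with $\tilde\pi$, except that from time $t$ onward it always chooses $+$ in state 1. Comparing histories stopped at the $J$-th such action gives $\Pr_{\pi_t,\tau}(F_t)=2^J\Pr_{\tilde\pi,\tau}(F_t)$.

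Under $\pi_t$, the expected reward before time $t$ is zero. The later rewards are nonnegative and total at least $J$ on $F_t$. The uniform mixture of $\pi_1,\dots,\pi_T$ therefore earns at least

$$J\Big(\frac12-\frac{J2^J}{T}\Big)\ge\frac J4$$

for large $T$. This mixture does not depend on $\tau$, and $\rho(\tilde\pi,P)=0$. Hence $G_{T,1}\ge J/4$. ∎
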